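\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\wh}{\widehat}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}

\title{A short proof, with a correction, of the consistency of variable selection in discriminant analysis for mixed variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the consistency theorem for the variable selection method of Mbina Mbina, Nkiet and Eyi-Obiang. It rests on one fact: the square root of their criterion is a locally Lipschitz function of finitely many moments. The part of the theorem that concerns the dimensionality is false as printed, because a penalty is evaluated at the label of a variable instead of its rank. We determine exactly when the printed statement holds, and we prove it in all cases once the rank is used. The hypotheses and the ranges of the tuning parameters are unchanged, and convergence in probability is improved to almost sure convergence.
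\end{abstract}

\noindent\textbf{Keywords:} Variable selection; Discriminant analysis; Mixed variables; Strong consistency

\smallskip
\noindent\textbf{MSC:} 62H30; 62H12

\section{Introduction}

When observations are to be assigned to one of several groups, one wants to discard the variables that play no part in separating the groups. A search over all subsets can be avoided by first ranking the variables and then deciding how many to keep, as Zheng and Loh (1995, 1997) did in linear regression. For discriminant analysis with continuous variables, Nkiet (2012) described the relevant set by a permutation and a dimensionality, and estimated both from penalized versions of one criterion. Mbina Mbina, Nkiet and Eyi-Obiang (2017), cited below as MNE, carried this over to mixed continuous and binary data. Their main result, Theorem 2, asserts that both estimators are consistent under a fourth moment condition. They expand the estimated criterion by means of three families of random operators, use this expansion and the central limit theorem to treat ties, and refer to the proof of Theorem 3.1 of Nkiet (2012) for the rest. The closest other argument that we know is that of Mbina Mbina, Nkiet and Nguessan (2015) for regression. Their criterion is a norm, and they apply the triangle inequality to ties at zero, but they also go through an operator expansion and end with the same reference. Our comments on MNE concern the arXiv text of March 2017, and we know Nkiet (2012) only through these two later papers.

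In this paper, we replace the expansion and the separate study of ties by a single Lipschitz bound. The theorem then follows from two limits of numerical sequences. No derivative is computed, no limit distribution is needed, and no result of the above papers is used. The tools are classical: the bound is a crude form of the delta method (see van der Vaart 1998, Chapter 3), and comparing an almost sure rate with a penalty is a familiar route to strong consistency (e.g., Hannan and Quinn 1979). The proof also shows that assertion (ii) of Theorem 2 of MNE is false as printed: for some numberings of the variables, exactly one superfluous variable is eventually selected. We prove the printed assertion in every case in which it is true. We also prove that it always holds if the penalty is attached to the number of variables kept, as is usual in model selection.

Section 2 recalls the criterion and the two parameters. Section 3 gives the bound on the estimated criterion, and Section 4 states the consistency theorem. Section 5 presents two examples in which the correction is needed, one of them being the simulation model of MNE. The proofs are collected in Section 6.

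\section{Statement of the problem}

Let $X$ be a random vector in $\R^p$, let $U\in\{1,\dots,M\}$ encode the values of $d$ binary variables ($M=2^d$), and let $Z\in\{1,\dots,q\}$ be the group. Write
\begin{gather*}
p_m=P(U=m),\qquad \mu_m=\E(X\mid U=m),\qquad V_m=\E(XX^T\mid U=m)-\mu_m\mu_m^T,\\
p_{\ell|m}=P(Z=\ell\mid U=m),\qquad \mu_{\ell,m}=\E(X\mid Z=\ell,U=m),\qquad \delta_{\ell,m}=\mu_{\ell,m}-\mu_m .
\end{gather*}
As in MNE, $\E\|X\|^4<+\infty$, the conditioning events have positive probability, and every $V_m$ is invertible. Norms of vectors are Euclidean.

Put $I=\{1,\dots,p\}$, $B_m=\sum_{\ell}p_{\ell|m}\delta_{\ell,m}\delta_{\ell,m}^T$ and $T_m=V_m^{-1}B_m$. The discriminant directions in cell $m$ are the eigenvectors of $T_m$ with non-zero eigenvalue. The set to be estimated, denoted by $I_1$, consists of those $k\in I$ such that some discriminant direction, in some cell, has a non-zero $k$-th coordinate. As in MNE, it is taken to be non-empty.

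For $K\subset I$, let $A_K$ be the matrix of $x\mapsto(x_k)_{k\in K}$, and put
\[
Q_{K|m}=A_K^T(A_KV_mA_K^T)^{-1}A_K,\qquad
\Delta_{\ell,K|m}=(\Id-V_mQ_{K|m})\,\delta_{\ell,m},
\]
with $Q_{\varnothing|m}=0$. The criterion of MNE is
\begin{equation}\label{crit}
\xi_K=\sum_{m=1}^Mp_m^2\,\xi_{K|m},\qquad\text{where}\qquad
\xi_{K|m}=\sum_{\ell=1}^qp_{\ell|m}^2\|\Delta_{\ell,K|m}\|^2 .
\end{equation}
The next statement is their Proposition 1, which they deduce from Theorem 2.1 of Nkiet (2012). We give a direct proof.

\begin{Prop}\label{zero}
The criterion $\xi_K$ vanishes exactly when $K$ contains $I_1$.
\end{Prop}

Let $K_i=I\setminus\{i\}$, so that $I_1=\{i:\xi_{K_i}>0\}$. Let $\sigma(1),\dots,\sigma(p)$ be the elements $i$ of $I$ listed by decreasing value of $\xi_{K_i}$, tied elements being listed in increasing order, and let $s=\mathrm{card}(I_1)$. Then
\begin{equation}\label{order}
I_1=\{\sigma(1),\dots,\sigma(s)\}\qquad\text{and}\qquad \sigma(s+1)<\dots<\sigma(p),
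\end{equation}
the second property holding because the last $p-s$ elements are tied at zero.

\section{Estimating the criterion}

Let $(X_i,U_i,Z_i)_{i\ge1}$ be independent copies of $(X,U,Z)$. For each quantity entering (\ref{crit}), a hat indicates the same quantity computed from the empirical distribution of the first $n$ observations; the index $n$ is omitted. These are the empirical estimators of MNE, to which their theorem refers. We set $\wh\xi_K=0$ if an empty cell or a singular matrix leaves it undefined. Almost surely this happens for only finitely many $n$, so the convention has no effect on the results.

\begin{Prop}\label{rate}
Let $\gamma\in\,]0,1/2[$. Almost surely, for every $K\subset I$,
\begin{equation}\label{root}
\wh\xi_K^{\,1/2}=\xi_K^{1/2}+o(n^{-\gamma})\qquad\text{as }n\to+\infty .
\end{equation}
\end{Prop}

The reason for taking square roots is that, on squaring, the exponent doubles when $\xi_K=0$. One estimate thus gives both of the rates needed below.

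Proposition \ref{rate} contains Theorem 1(i) of MNE. The expansion in their Theorem 1(ii) is not needed for consistency; for completeness we recover it in Section \ref{expansion}.

\section{Selection of variables}

\subsection{Estimation of $\sigma$ and $s$}

Fix $\alpha\in\,]0,1/2[$, $\beta\in\,]0,1[$ and penalties $f_n,g_n:I\to\R_+$ such that $n^\alpha f_n\to f$ and $n^\beta g_n\to g$, where $f:I\to\R_+$ is strictly decreasing and $g:I\to\R_+$ is strictly increasing. The permutation $\wh\sigma$ lists the elements $i$ of $I$ by decreasing value of
\[
\wh\phi_i=\wh\xi_{K_i}+f_n(i),
\]
tied elements again being listed in increasing order. With $\wh J_i=\{\wh\sigma(1),\dots,\wh\sigma(i)\}$, we consider two estimators of $s$:
\begin{equation}\label{dims}
\wh s=\operatorname*{argmin}_{i\in I}\Big\{\wh\xi_{\wh J_i}+g_n\big(\wh\sigma(i)\big)\Big\},
\qquad
\check s=\operatorname*{argmin}_{i\in I}\Big\{\wh\xi_{\wh J_i}+g_n(i)\Big\},
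\end{equation}
taking the smallest minimizer in each case. The selected sets are $\wh I_1=\wh J_{\wh s}$ and $\check I_1=\wh J_{\check s}$. The estimator printed in MNE is $\wh s$, and $\check s$ is its corrected form.

\subsection{Consistency}

The behaviour of $\wh s$ depends on the condition
\begin{equation}\tag{C}
s=p\qquad\text{or}\qquad\sigma(s)<\sigma(s+1).
\end{equation}
It says that the last-ranked relevant variable has a smaller label than every irrelevant variable. It holds, for instance, when the relevant variables are numbered first.

\begin{Theorem}\label{main}
Almost surely, for all sufficiently large $n$:
\begin{enumerate}
\item[(i)] $\wh\sigma=\sigma$;
\item[(ii)] $\check s=s$;
\item[(iii)] $\wh s=s$ if \textup{(C)} holds, and $\wh s=s+1$ otherwise.
\end{enumerate}
\end{Theorem}

Theorem 2 of MNE asserts that $P(\wh\sigma=\sigma)\to1$ and that $\wh s\to s$ in probability. The first assertion follows from (i). By (iii), the second is true if and only if (C) holds, and by (ii) it is always true for $\check s$. In view of (\ref{order}),
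\[
\lim_{n\to+\infty}P(\check I_1=I_1)=1,\qquad
\lim_{n\to+\infty}P(\wh I_1=I_1)=
\begin{cases}1&\text{if (C) holds,}\\ 0&\text{otherwise.}\end{cases}
\]
Since (C) involves the unknown parameters, $\check s$ is the estimator to use. The penalty $g_n(\wh\sigma(i))$ also appears in the regression procedures of Mbina Mbina, Nkiet and Nguessan (2015), Ebende Penda et al.\ (2023) and Mbina Mbina and Nkiet (2023), which we do not study here.

\section{Examples}

In both examples $Z$ is uniform on $\{1,2\}$, and $U$ is uniform and independent of $(X,Z)$.

\subsection{A counterexample with two variables}

The failure of the printed statement can be checked without Theorem \ref{main}. Given $Z=\ell$, let $X$ be normal in $\R^2$ with mean $(0,(-1)^\ell)^T$ and identity covariance. Then $V_m=\mathrm{diag}(1,2)$ and $B_m=\mathrm{diag}(0,1)$, so $I_1=\{2\}$, $s=1$ and $(\sigma(1),\sigma(2))=(2,1)$. Take $g_n(i)=n^{-\beta}i$. We have $\wh\xi_I=0$, since $\wh Q_{I|m}=\wh V_m^{-1}$. Hence
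\[
\wh\xi_{\{2\}}+g_n(2)>\wh\xi_I+g_n(1),
\]
and $\wh s=2$ whenever $\wh\sigma=\sigma$. The events $\{\wh\sigma=\sigma\}$ and $\{\wh s=s\}$ are therefore disjoint for every $n$, and their probabilities cannot both tend to $1$.

\subsection{The simulation model of MNE}

In Section 5 of MNE, the two groups are normal in $\R^5$ with means $0$ and $v=(\frac14,0,\frac12,0,\frac34)^T$. Their common covariance is $\Gamma=\frac12(\Id+ee^T)$, where $e=(1,\dots,1)^T$. Thus $B_m=\frac14vv^T$ and $V_m=\Gamma+\frac14vv^T$. The vector $w=(0,-\frac12,\frac12,-\frac12,1)^T$ satisfies $\Gamma w=v$ and $v^Tw=1$. Hence $V_mw=\frac54v$ and $T_m=\frac15wv^T$, so $w$ is the only discriminant direction up to scale. It follows that $I_1=\{2,3,4,5\}$, $s=4$ and $\sigma(5)=1$, and (C) fails. Under i.i.d.\ sampling from this model, with any penalties as in Section 4.1, the printed procedure eventually keeps all five variables, whereas the corrected one eventually selects $I_1$.

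\section{Proofs}

\subsection{Proof of Proposition \ref{zero}}

Put $b_{\ell,m}=V_m^{-1}\delta_{\ell,m}$, and let $E_K$ be the range of $A_K^T$, that is, the space of vectors vanishing outside $K$. The matrix $T_m$ is similar to the symmetric matrix $V_m^{-1/2}B_mV_m^{-1/2}$, so the discriminant directions in cell $m$ span its range. The range of $B_m$ is spanned by $\delta_{1,m},\dots,\delta_{q,m}$, so that of $T_m$ is spanned by $b_{1,m},\dots,b_{q,m}$. Hence $I_1\subset K$ if and only if every $b_{\ell,m}$ lies in $E_K$.

The matrix $Q_{K|m}V_m$ is a projection onto $E_K$, because its range lies in $E_K$ and $Q_{K|m}V_mA_K^T=A_K^T$. Therefore $\Delta_{\ell,K|m}=V_m(\Id-Q_{K|m}V_m)\,b_{\ell,m}$ vanishes if and only if $b_{\ell,m}\in E_K$. The result follows from (\ref{crit}). \qed

\subsection{Proof of Proposition \ref{rate}}

Let $\mathcal W$ be the random vector made of the entries of
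\begin{equation}\label{moments}
\ind_{\{Z=\ell,U=m\}}X,\quad \ind_{\{U=m\}}X,\quad \ind_{\{U=m\}},\quad \ind_{\{Z=\ell,U=m\}},\quad \ind_{\{U=m\}}XX^T,
\end{equation}
for all $\ell$ and $m$. It is square integrable since $\E\|X\|^4<+\infty$. Let $\theta$ be its expectation and $\wh\theta$ its sample mean. Kolmogorov's strong law states that, if $\zeta_1,\zeta_2,\dots$ are independent centered real random variables, $0<a_n\uparrow+\infty$ and $\sum_n\E(\zeta_n^2)/a_n^2<+\infty$, then $(\zeta_1+\dots+\zeta_n)/a_n\to0$ almost surely (Shiryaev 1996, Chapter IV, \S3). Applied to each coordinate with $a_n=n^{1-\gamma}$, it gives $\|\wh\theta-\theta\|=o(n^{-\gamma})$ almost surely.

Each entry of $p_m$, $p_{\ell|m}$, $\mu_m$, $\mu_{\ell,m}$ and $V_m+\mu_m\mu_m^T$ is a coordinate of $\theta$ or a ratio of two coordinates. By Cramer's rule, the vector
\[
R_K(\theta)=\big(p_m\,p_{\ell|m}\,\Delta_{\ell,K|m}\big)_{\ell,m}\in\R^{pqM}
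\]
is then a rational function of $\theta$. Its computation involves division only by $P(U=m)$, $P(Z=\ell,U=m)$ and $\det(A_KV_mA_K^T)$, all of which are positive. So $R_K$ is smooth near $\theta$, and hence Lipschitz, with some constant $c$, on a ball centered at $\theta$.

Almost surely $\wh\theta$ lies in this ball for large $n$. By (\ref{crit}), $\xi_K=\|R_K(\theta)\|^2$ and $\wh\xi_K=\|R_K(\wh\theta)\|^2$, so that
\[
\big|\wh\xi_K^{\,1/2}-\xi_K^{1/2}\big|\le\|R_K(\wh\theta)-R_K(\theta)\|\le c\,\|\wh\theta-\theta\|=o(n^{-\gamma}).
\]
This is (\ref{root}). \qed

\subsection{Proof of Theorem \ref{main}}

Take $\gamma=\max(\alpha,\beta/2)<1/2$ and fix an outcome for which (\ref{root}) holds for every $K$. Squaring gives
\begin{equation}\label{two}
\wh\xi_K=\xi_K+o(n^{-\alpha})\ \text{ for all }K,\qquad\qquad
\wh\xi_K=o(n^{-\beta})\ \text{ if }\xi_K=0 .
\end{equation}

\noindent$(i)$. Let $i<p$, $j=\sigma(i)$ and $k=\sigma(i+1)$. By (\ref{two}),
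\[
n^\alpha(\wh\phi_j-\wh\phi_k)=n^\alpha(\xi_{K_j}-\xi_{K_k})+f(j)-f(k)+o(1).
\]
If $\xi_{K_j}>\xi_{K_k}$, this tends to $+\infty$. Otherwise $\xi_{K_j}=\xi_{K_k}$ and $j<k$, and it tends to $f(j)-f(k)>0$. So $\wh\phi_{\sigma(1)}>\dots>\wh\phi_{\sigma(p)}$ for large $n$, which means that $\wh\sigma=\sigma$.

\medskip
\noindent$(ii)$ and $(iii)$. Put $J_i=\{\sigma(1),\dots,\sigma(i)\}$. By $(i)$, for large $n$ the quantity minimized in (\ref{dims}) is $\wh\xi_{J_i}+g_n(\tau(i))$, where $\tau$ is the identity for $\check s$ and $\tau=\sigma$ for $\wh s$. By Proposition \ref{zero} and (\ref{order}), $\xi_{J_i}=0$ exactly when $i\ge s$. Hence (\ref{two}) gives
\[
n^\beta\Big(\wh\xi_{J_i}+g_n(\tau(i))\Big)\longrightarrow
\begin{cases}+\infty&\text{if }i<s,\\ g(\tau(i))&\text{if }i\ge s.\end{cases}
\]
As $g$ is strictly increasing, for large $n$ the unique minimizer is the index $i\ge s$ with the smallest $\tau(i)$. For the identity, this index is $s$. For $\tau=\sigma$, since $\sigma(s+1)<\dots<\sigma(p)$, it is $s$ if (C) holds and $s+1$ otherwise. \qed

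\subsection{A complement: the expansion in Theorem 1(ii) of MNE}\label{expansion}

Nothing above depends on this section. Regard each parameter $h$ as a function of $\theta$, write $\D h$ for its differential at $\theta$, and put $\wh W=\sqrt n(\wh\theta-\theta)$. The expansion of MNE states that, whenever the estimators are defined,
\begin{equation}\label{exp}
n\wh\xi_K=\sum_m\sqrt n\,\wh\Lambda_{K|m}(\wh W)
+\sum_{m,\ell}p_m^2\Big(\wh\Phi_{\ell,K|m}(\wh W)+p_{\ell|m}\big\|\wh\Psi_{\ell,K|m}(\wh W)+\sqrt n\,\Delta_{\ell,K|m}\big\|\Big)^2 .
\end{equation}
Here the random linear maps $\wh\Lambda_{K|m}$, $\wh\Phi_{\ell,K|m}$ and $\wh\Psi_{\ell,K|m}$ converge almost surely, in operator norm, to $2p_m\xi_{K|m}\D p_m$, $\|\Delta_{\ell,K|m}\|\,\D p_{\ell|m}$ and $\D\Delta_{\ell,K|m}$ respectively.

To prove it, put $u=\wh\theta-\theta$ and $L[h]=\D h+\|u\|^{-2}\big(\wh h-h-\D h(u)\big)u^T$, with $L[h]=\D h$ if $u=0$. Then $L[h](\wh W)=\sqrt n(\wh h-h)$, and $L[h]\to\D h$ almost surely by differentiability. The maps
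\[
\wh\Lambda_{K|m}=(\wh p_m+p_m)\,\wh\xi_{K|m}\,L[p_m],\qquad
\wh\Phi_{\ell,K|m}=\|\wh\Delta_{\ell,K|m}\|\,L[p_{\ell|m}],\qquad
\wh\Psi_{\ell,K|m}=L[\Delta_{\ell,K|m}]
\]
have the required limits. With them, the two sums in (\ref{exp}) equal $n\sum_m(\wh p_m^{\,2}-p_m^2)\wh\xi_{K|m}$ and $n\sum_mp_m^2\wh\xi_{K|m}$, which add up to $n\wh\xi_K$.

Finally, the limits agree with the explicit operators of MNE. Indeed, $\D Q_{K|m}=-Q_{K|m}(\D V_m)Q_{K|m}$ gives
\[
\D\Delta_{\ell,K|m}=(\Id-V_mQ_{K|m})\big(\D\mu_{\ell,m}-\D\mu_m-(\D V_m)Q_{K|m}\delta_{\ell,m}\big).
\]
If $\pi_1,\dots,\pi_5$ are the projections on the five blocks in (\ref{moments}), their formulas result from substituting
\begin{gather*}
\D p_m=\pi_3,\qquad \D p_{\ell|m}=\frac{\pi_4-\pi_3\,p_{\ell|m}}{p_m},\qquad
\D\mu_m=\frac{\pi_2-\pi_3\,\mu_m}{p_m},\qquad
\D\mu_{\ell,m}=\frac{\pi_1-\pi_4\,\mu_{\ell,m}}{p_m\,p_{\ell|m}},\\
\D V_m=\frac{\pi_5-\pi_3\,(V_m+\mu_m\mu_m^T)}{p_m}-(\D\mu_m)\mu_m^T-\mu_m(\D\mu_m)^T .
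\end{gather*}

\end{document}
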